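# Nearly Exhaustive Lower Bounds for Regular Term Resolution on Controlled Random 2QBFs with Long Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amendola, Ricca and Truszczynski introduced the controlled and the multi-component models of random 2QBFs and observed that their combination is "super-hard" for solvers. We determine how hard it can be for regular term resolution. We assume that the clause length $k$ is a large constant and that the number $t$ of components is a large constant depending on $k$. At a suitable density, a formula of the combined model with $N$ variables is true with high probability, and its smallest regular proof has size $2^{(1-2^{-\Theta(k)})N}$. Unrestricted proofs need size $2^{\Omega(N/k)}$. Both bounds hold even when all reasoning about existential variables is free. We also compare models with the same number of existential variables and one universal literal per clause. For regular proofs, the combined model is exponentially harder than the single-component Chen–Interian model under every choice of its parameters. However, the exponent of the controlled model is bounded independently of $t$, while that of the multi-component Chen–Interian model can grow linearly in $t$.

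## 1 Introduction

Random instances are a standard tool for testing solvers, and proof complexity explains why they are hard. The classical example is the exponential resolution lower bound for random CNF formulas [11]. To decide which of two hard models is the harder one, however, we need to know the constant in the exponent.

This question is raised by the work of Amendola, Ricca and Truszczynski [4]. They modified the Chen–Interian model [9] of random formulas $\forall X\exists Y F$ in two ways. In the *controlled* model, each universal literal occurs in exactly one clause. In a *multi-component* model, the matrix is a disjunction of $t$ independent formulas. In their experiments, hardness rose quickly with $t$. For every $t$ tried, controlled formulas were harder than Chen–Interian formulas with the same number of existential variables. They called the combined model "super-hard" and asked for a better understanding of the relative hardness of the models.

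The closest earlier lower bounds do not answer this. Beyersdorff, Blinkhorn and Hinde [7] proved the first lower bounds for random QBFs, for a family of false formulas with three quantifier blocks, by counting the responses of a winning strategy. Janota [15] proved lower bounds for term resolution by counting initial terms. For the formulas of [4] with $n$ existential variables, $t2^n$ initial terms always suffice. Such counting therefore stops at $t2^n$, unless it exploits the auxiliary variables of an encoding. Yet a true controlled formula with clauses of length $k$ can have almost $M=2^{k-1}n\ln2$ universal variables.

Bounds of the form $2^{(1-\varepsilon_k)N}$ with $\varepsilon_k\to0$ are known for specially constructed $k$-CNF formulas with $N$ variables, in tree-like resolution [18] and in regular resolution [5, 8]. There the saving $\varepsilon_k$ cannot be of smaller order than $1/k$ [8]. We know of no earlier bound of this form for a random QBF model.

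In this paper we prove one, with a saving that is exponentially small in $k$. Let $k$ be large and let $t\ge t_0(k)$ be fixed. We show that controlled formulas with slightly fewer than $M$ universal variables are true, and that their regular proofs need size $2^{(1-2^{-\Omega(k)})M}$ (Theorems 3.1 and 4.1). This is essentially the most the model can deliver, since its true formulas have regular proofs of size $2^{M+1}$ for every fixed $t$. For unrestricted proofs we obtain the bound $2^{\Omega(M/k)}$ (Theorem 4.2). All these statements hold with high probability.

We then turn to the Chen–Interian model with one universal literal per clause. With one component, its true formulas have regular proofs of size $2^{0.41M}$, whatever the parameters (Theorem 5.1). With many components, they can require unrestricted proofs of size $2^{c(k)tn}$ (Theorem 5.2). Thus, for long clauses, the superiority of the combined model over the original Chen–Interian model is a theorem about regular proofs. The observed ranking of the two multi-component models, on the other hand, is reversed for large $t$.

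The main difficulty is that the prover sees the formula and can choose among $2^{\Theta(M)}$ partial assignments, while first-moment estimates give failure probabilities of only about $2^{-n}$. Lemma 3.2 provides a first-moment bound that holds for all these choices at once. Its use of many replicas to gain uniformity follows an idea from spin glass theory [19, 10]. We also adapt the weighted second moment method [1], the first-moment arguments for clusters and frozen variables [17, 2], and the width method [6].

## 2 Preliminaries

### 2.1 The models

Let $X$ consist of $A$ universal variables and $Y$ of $n$ existential variables. Put $d=k-1$. We consider formulas
$$\Phi=\forall X\,\exists Y\,(F_1\vee\dots\vee F_t).$$
Each *component* $F_j$ is a conjunction of $m$ clauses $\ell\vee C$. The *guard* $\ell$ is a literal over $X$, and the *tail* $C$ is a clause of $d$ literals over $Y$. All tails are uniform and independent. The two models differ in their guards.

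- In the *controlled model* $t$-$Q^{ctd}(k,A,n)$ we have $m=2A$, and each literal over $X$ guards exactly one clause of each component.
- In the *Chen–Interian model* $t$-$Q(1,d;A,n;m)$ the guards are uniform and independent.

For a component $F$ and an assignment $x$ to $X$, let $F_x$ be the conjunction of the tails whose guards are false under $x$. Then $\Phi$ is true if and only if for every $x$ some $(F_j)_x$ is satisfiable.

We set
$$p=2^{-d},\qquad M=2^dn\ln2 .$$
Throughout, $d$ exceeds a sufficiently large absolute constant, $d$ and $t$ are fixed, and $n\to\infty$. We write "w.h.p." for "with probability tending to 1". In the proofs, constants hidden in $O(\cdot)$ may depend on all fixed parameters.

Since $2^n(1-p)^M\to0$, a conjunction of $M$ or more random tails is w.h.p. unsatisfiable. In particular, a controlled formula with $A\ge M$ is w.h.p. false.

When $m=O(n)$, we draw the $d$ literals of each tail independently. With probability bounded away from zero no tail then repeats a variable, and conditioning on this event gives the models of [4]. So statements that hold w.h.p. carry over to those models.

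### 2.2 Term resolution

A *term* is a consistent set of literals over $X$, read as a conjunction. Its *width* is its size. For an assignment $y$ to $Y$, let $T_j(y)$ be the set of guards of those clauses of $F_j$ whose tails are false under $y$. Thus $(x,y)$ satisfies $F_j$ exactly when $x$ satisfies $T_j(y)$. The consistent sets $T_j(y)$ are the *initial terms*.

A *proof* of $\Phi$ is a directed acyclic graph of terms whose leaves are initial terms and whose root is the empty term. Each node that is not a leaf has the form $S\cup S'$ and has two premises $S\cup\{u\}$ and $S'\cup\{\neg u\}$, where the *pivot* $u$ does not occur in $S\cup S'$. The *size* of a proof is its number of nodes. A proof is *regular* if no pivot is repeated along a path. Only true formulas have proofs, and exhaustive search gives every true formula a regular, tree-like proof of size less than $2^{A+1}$.

This is term resolution [14] with all work on existential variables given for free. Our lower bounds also apply to ordinary term resolution on the Tseitin encoding used in [4]. Indeed, a term that meets every clause of that encoding meets every clause of some $F_j$, so it contains some $T_j(y)$. Deleting the existential literals and eliminating weakenings gives a proof in our sense. This does not increase the size, and it preserves regularity.

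Proofs also have a meaning for the disjunctive programs of [4], which come from the Eiter–Gottlob translation [13]. The negation of $T_j(y)$ is the constraint on $x$ given by the loop formula [16] of the unfounded set determined by $j$ and $y$. So a proof shows by resolution that there is no answer set, with all these loop formulas supplied in advance.

Negating all terms turns a proof into a resolution refutation. We state two known results in this dual form.

**Theorem 2.1 (Ben-Sasson and Wigderson [6]).** *Consider a set of terms of width at most $w_0$ over $\nu$ variables. If every derivation of the empty term from this set contains a term of width at least $w\ge w_0$, then every such derivation has size at least $\exp(c_0(w-w_0)^2/\nu)$. Here $c_0>0$ is an absolute constant.*

**Theorem 2.2 (Tarsi's lemma, see [3]).** *If a disjunction of $\mu$ terms is a tautology and no term can be omitted, then it has fewer than $\mu$ variables.*

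### 2.3 Elementary estimates

Let $h$ be the binary entropy function with natural logarithms. We use the bound $h(\frac{1+\omega}2)\le\ln2-\omega^2/2$, and also
$$h(\beta)\le\tfrac15\bigl(1-(1-\beta)^d\bigr)+e^{-d/8}\qquad(0\le\beta\le1/50).\tag{1}$$
To see (1), note that the first term on the right is at least $\min(1,\beta d)/8$. Moreover, $h(1/50)<1/8$ and $h(\beta)-\beta d/8\le\ln(1+e^{-d/8})$.

If $B$ is a sum of independent indicators, Markov's inequality applied to $10^{-B}$ gives
$$\Pr[B\le z]\le10^z e^{-0.9\,\mathbb EB}.\tag{2}$$

**Lemma 2.1.** *If $1.8M\le m\le2M$, then w.h.p. every $y$ falsifies between $n/10$ and $4n$ tails of each component.*

*Proof.* For fixed $y$, the number is binomial with mean between $1.24n$ and $1.39n$. By (2), it is below $n/10$ with probability at most $e^{-0.88n}$. It exceeds $4n$ with probability at most $e^{-4n+1.39(e-1)n}\le e^{-n}$. A union bound over $y$ completes the proof. ∎

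## 3 Properties of random components

### 3.1 True formulas

The phase transition of multi-component QBFs is located in [4] through the identity $q_t=1-(1-q_1)^t$, where $q_t$ is the probability of truth. For QBFs only the inequality $\ge$ holds in general, because the satisfiable component may depend on $x$. We establish truth directly.

**Theorem 3.1.** *For every large $d$ there is $a=a(d)>0$ with the following property. In either model, if $m\le2(1-2^{-d/10})M$ and $A\le atn$, then $\Phi$ is true w.h.p.*

*Proof.* Call a component *sparse* if any $i$ of its tails, where $1\le i\le\zeta n$, contain more than $(d-3/2)i$ variables. If given $i$ tails violate this, then at least $3i/2$ of their $di$ positions repeat an earlier variable. So a component fails to be sparse with probability at most
$$\sum_{1\le i\le\zeta n}\binom mi2^{di}(di/n)^{3i/2}\le\sum_{1\le i\le\zeta n}\bigl(K\sqrt{i/n}\bigr)^i,\qquad K=e\,2^{2d+1}d^{3/2}.$$
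For $\zeta=1/(4K^2)$ this is $o(1)$.

Fix $x$ and a component $F$. For a tail $C$, let $s_i=1$ if its $i$th literal is false under $y$, and $s_i=-1$ otherwise. Define
$$\phi_C(y)=-\frac1D\sum_{S\subseteq[d],\,|S|\ge3}\ \prod_{i\in S}s_i,\qquad D=2^d-1-d-\binom d2 .$$
If $y$ falsifies $C$, then $\phi_C(y)=-1$. For a set $I$ of tails of $F_x$, let $Z_I$ be the average over $y$ of $\prod_{C\in I}\phi_C(y)$. Then $\sum_IZ_I$ is the average of $\prod_{C\in F_x}(1+\phi_C(y))$, so it vanishes when $F_x$ is unsatisfiable.

We have $Z_\emptyset=1$. If $Z_I\neq0$, one can choose at least three positions in each tail of $I$ so that every variable is chosen an even number of times. The tails of $I$ then contain at most $(d-3/2)|I|$ variables. Hence, if $F$ is sparse and $F_x$ is unsatisfiable,
$$Z':=\sum_{|I|>\zeta n}Z_I=-1 .$$

We bound the unconditional second moment of $Z'$. Since $\mathbb E\phi_C(y)=0$, the variables $Z_I$ are orthogonal. Let $\omega=1-2\,\mathrm{dist}(y,y')/n$ for independent uniform $y,y'$. Then
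$$\mathbb EZ_I^2=\mathbb E\,\xi(\omega)^{|I|},\qquad \xi(\omega)=D^{-2}\sum_{i\ge3}\binom di\omega^i .$$
Put $\eta=2^{-d/10}$ and $\lambda=1+\eta/4$. The number $|F_x|$ of tails is either $m/2$ or binomial with parameters $m$ and $1/2$, and it is independent of the tails. In both cases,
$$\mathbb EZ'^2\le\lambda^{-\zeta n}\,\mathbb E(1+\lambda\xi(\omega))^{|F_x|}\le\lambda^{-\zeta n}\,\mathbb E\exp(\lambda m\xi(\omega)/2).$$

Write $|\omega|=1-2\beta$. We claim that
$$\frac{\lambda m\xi(\omega)}{2n}\le\Bigl(1-\frac\eta2\Bigr)(\ln2)\,p\sum_{i\ge3}\binom di|\omega|^i\le\ln2-h(\beta).$$
The first inequality follows from the bound on $m$. If $\beta\ge1/50$, the middle expression is at most $(\omega/0.96)^2\,0.98^d\le\omega^2/2$, which gives the second. If $\beta<1/50$, it is at most $(1-\eta/2)(1-\beta)^d\ln2$, and the second inequality follows from (1).

Each of the $n+1$ values of $\omega$ has probability at most $e^{n(h(\beta)-\ln2)}$. Therefore $\mathbb EZ'^2\le(n+1)\lambda^{-\zeta n}\le2^{-2an}$ for some $a=a(d)>0$ and all large $n$. This bounds the probability that $F$ is sparse and $F_x$ is unsatisfiable. The components are independent, so $\Phi$ is false with probability at most $o(1)+2^A2^{-2atn}=o(1)$. ∎

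In the controlled model, the condition $A\le atn$ is automatic once $t\ge t_0:=2^d/a$.

### 3.2 A uniform first-moment bound

From here to the end of Section 4 we consider the controlled model. We fix a constant $\delta$ and assume that
$$2^{-d/200}\le\delta\le10^{-3},\qquad\varepsilon=\frac{\delta}{1000d},\qquad(1-\varepsilon)M\le A\le M.\tag{3}$$
In particular, $pA\ge(\ln2-\varepsilon)n>0.69n$. When we discuss a single component, we write $C_\ell$ for the tail guarded by $\ell$ and $T(y)$ for $T_j(y)$. A literal is *on* a set $J\subseteq X$ if its variable is in $J$.

We regard a vector $\pi\in[0,1]^Y$ as a product distribution on assignments to $Y$, and put
$$H(\pi)=\sum_vh(\pi_v),\qquad q=q(\pi)=\frac1n\sum_v(2\pi_v-1)^2 .$$
Let $\pi(C)$ be the product, over the $d$ literals of $C$, of the probability that the literal is false under $\pi$. For a random tail $C$,
$$\mathbb E\pi(C)=p,\qquad\mathbb E\pi(C)^2=p^2(1+q)^d.$$
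Also, $H(\pi)\le(\ln2-q/2)n$. We call $\pi$ *diffuse* if $\sum_v\min(\pi_v,1-\pi_v)>n/100$. In that case $q\le0.98$.

**Lemma 3.1.** *Consider one component.*

*(a) Let $G$ consist of the tails of at most $M$ guards specified in advance. W.h.p., every diffuse $\pi$ satisfies $\sum_{C\in G}\pi(C)\ge p|G|-2\varepsilon n$.*

*(b) Let $R\subseteq X$ be specified in advance, with $|R|\ge A/d^2$. W.h.p., every $\pi$ satisfies*
$$\sum_{\ell\text{ on }R}\bigl(1-\pi(C_\ell)/p\bigr)_+^2\le2|R|\bigl((1+q)^d-1+\varepsilon\bigr).$$

*Proof.* Round each $\pi_v$ towards $1/2$ to a multiple of $8^{-d}$. This preserves diffuseness, does not increase $q$, and changes each $\pi(C)$ by at most $d8^{-d}$. It changes the sum in (a) by at most $\varepsilon n$ and each summand in (b) by at most $\varepsilon/2$. There are at most $e^{3dn}$ rounded vectors, so a failure probability of $e^{-4dn}$ for each is enough.

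For (a), we use the standard fact that a sum of independent nonnegative variables $\xi_i$ falls short of its mean by $z$ or more with probability at most $\exp(-z^2/(2\sum\mathbb E\xi_i^2))$. Here $\sum\mathbb E\pi(C)^2\le n\bigl(\frac{1+q}2\bigr)^d\le ne^{-d/100}$. For $z=\varepsilon n$, the probability is at most $\exp(-\varepsilon^2e^{d/100}n/2)\le e^{-4dn}$.

For (b), the $2|R|$ summands are independent, lie in $[0,1]$, and have mean at most $(1+q)^d-1$. By Hoeffding's inequality, their average exceeds this value by $\varepsilon/2$ with probability at most $\exp(-\varepsilon^2|R|)\le e^{-4dn}$. ∎

Given the tails and $\pi$, let $T_\pi$ be a random set that contains each literal $\ell$ over $X$ independently with probability $\pi(C_\ell)$. For a nonnegative function $g$ on sets of literals, define
$$\Gamma(\pi,g)=e^{H(\pi)}\,\mathbb E[g(T_\pi)\mid\text{tails}].$$
The next lemma says that, apart from a bounded number of small Hamming balls, $\Gamma$ bounds the sum of $g(T(y))$ for exponentially many functions $g$ simultaneously.

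**Lemma 3.2.** *Let $\mathcal G$ be a family of $2^{O(n)}$ nonnegative functions, specified in advance. W.h.p., for every $g\in\mathcal G$ there is a union $\mathcal B$ of $O(1)$ Hamming balls of radius $n/100$ such that*
$$\sum_{y\notin\mathcal B}g(T(y))\le e^{\varepsilon n}\sup_{\pi\text{ diffuse}}\Gamma(\pi,g).$$
*The bound on the number of balls does not depend on $g$.*

*Proof.* Choose a constant $s$ with $|\mathcal G|\le e^{(\varepsilon s-1)n}$. Assignments $y^1,\dots,y^{i-1}$ partition $Y$ into at most $2^{i-1}$ *cells*, according to the values they give to each variable. The *type* $\pi^i$ of a further assignment $y^i$ is obtained by averaging $y^i$ over each cell. For a given partition and $i\le s$ there are at most $(n+1)^{2^s}$ types, and at most $e^{H(\pi)}$ assignments have type $\pi$. Put
$$Z_g=\sum_{y^1,\dots,y^s}\ \prod_{i=1}^s\frac{g(T(y^i))}{\Gamma(\pi^i,g)} .$$

Fix $y^1,\dots,y^s$. Let $\mathcal F_i$ record, for every position of every tail, its sign and the cell of its variable with respect to $y^1,\dots,y^i$. The numbers $\pi^i(C_\ell)$ are determined by $\mathcal F_{i-1}$, and $T(y^i)$ is determined by $\mathcal F_i$. Given $\mathcal F_{i-1}$, the variables in all positions are independent and uniform in their cells. So $T(y^i)$ has, conditionally, exactly the distribution of $T_{\pi^i}$.

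It follows that a numerator in $Z_g$ vanishes whenever its denominator does; we read $0/0$ as $0$. It also follows that the $i$th factor has conditional mean at most $e^{-H(\pi^i)}$. Hence
$$\mathbb EZ_g\le\sum_{y^1,\dots,y^s}\prod_ie^{-H(\pi^i)}\le(n+1)^{s2^s}.$$
By Markov's inequality and a union bound, w.h.p. $Z_g<e^{\varepsilon sn}$ for all $g\in\mathcal G$.

In that case, for each $g$ there is a prefix $y^1,\dots,y^{i-1}$ with $i\le s$ such that
$$\sum_{y^i}\frac{g(T(y^i))}{\Gamma(\pi^i,g)}<e^{\varepsilon n}.$$
Otherwise, summing out $y^s,\dots,y^1$ in turn would give $Z_g\ge e^{\varepsilon sn}$. Take as centres of the balls the at most $2^{2^s}$ assignments that are constant on the cells of this prefix. An assignment of type $\pi$ is at distance $\sum_v\min(\pi_v,1-\pi_v)$ from the nearest centre. So every $y\notin\mathcal B$ has a diffuse type, and the assertion follows. ∎

## 4 Hardness of the controlled model

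### 4.1 Regular proofs

We will follow a random assignment $x$ from the root of a proof to a leaf. We show that the path must query almost all of $X$, and that it must remember almost all of the answers.

Consider one component $F$. Let $v_x(y)$ be the number of tails of $F_x$ that $y$ falsifies. Call $x$ *typical* if the following conditions hold.

- **(T1)** Every diffuse $\pi$ satisfies $\sum_{C\in F_x}\pi(C)\ge(\ln2-3\varepsilon)n$.
- **(T2)** Every model $y$ of $F_x$ satisfies $\sum_{y':\,\mathrm{dist}(y,y')\le n/50}2^{-v_x(y')/2}\le e^{3\varepsilon n}$.

**Lemma 4.1.** *W.h.p., all but an $o(1)$ fraction of the assignments $x$ are typical.*

*Proof.* By Markov's inequality, it suffices to show that a fixed $x$ is typical w.h.p. Condition (T1) follows from Lemma 3.1(a).

For (T2), let $y$ and $y'$ be at distance $\beta n\le n/50$, and put $z=1-(1-\beta)^d$. A random tail is false under $y$ with probability $p$. It is true under $y$ and false under $y'$ with probability $pz$. Thus
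$$\mathbb E\bigl[\mathbf 1_{y\models F_x}\,2^{-v_x(y')/2}\bigr]=\bigl(1-p-(1-2^{-1/2})pz\bigr)^A\le2^{-n}e^{(\varepsilon-z/5)n}.$$
By (1), the sum over all such pairs has mean at most $(n+1)e^{(\varepsilon+e^{-d/8})n}\le(n+1)e^{2\varepsilon n}$. Markov's inequality gives (T2). ∎

Call a partial assignment $\sigma$ to $X$ *good* if more than half of its total extensions are typical. Put $r=\lfloor\delta n/12\rfloor$. For $J\subseteq X$, call $y$ a *candidate for $(\sigma,J)$* if

1. some typical extension of $\sigma$ satisfies $T(y)$,
2. $T(y)$ has at least $r$ literals that $\sigma$ leaves unassigned, and
3. $T(y)$ has at most $r$ literals on $J$.

**Lemma 4.2.** *W.h.p., the following holds for every good $\sigma$ and every $J$ with $|J|\ge\delta A$. A uniformly random extension of $\sigma$ satisfies $T(y)$ for some candidate $y$ with probability at most $e^{-\varepsilon n}$.*

*Proof.* Let $w_\ell\in\{0,\frac12,1\}$ be the probability that $\ell$ is true in a random extension of $\sigma$. Put $g(T)=\prod_{\ell\in T}w_\ell$ if $T$ has at most $r$ literals on $J$, and $g(T)=0$ otherwise. The probability in question is at most the sum of $g(T(y))$ over the candidates. We apply Lemma 3.2 to the at most $6^A$ functions arising from all pairs $(\sigma,J)$, and Lemma 3.1(b) to $R=X$.

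*Candidates outside the balls.* Since $\sigma$ is good, it has two typical extensions that are opposite on all unassigned variables. Averaging (T1) over these two gives
$$\sum_\ell(1-w_\ell)\pi(C_\ell)\ge(\ln2-3\varepsilon)n$$
for every diffuse $\pi$. For any nonnegative weights we have
$$\mathbb E\prod_{\ell\in T_\pi}w_\ell\le\exp\Bigl(-\sum_\ell(1-w_\ell)\pi(C_\ell)\Bigr).\tag{4}$$
Hence $\Gamma(\pi,g)\le e^{(3\varepsilon-q/2)n}$. If $q>25\varepsilon$, this is at most $e^{-9\varepsilon n}$.

Now let $q\le25\varepsilon=\delta/(40d)$. Then $(1+q)^d-1+\varepsilon\le\delta/30$. By Lemma 3.1(b), at most $\delta A/2$ literals have $\pi(C_\ell)<p/2$. Since $w_u+w_{\neg u}=1$ for each variable $u$,
$$\sum_{\ell\text{ on }J}w_\ell\,\pi(C_\ell)\ge\frac{\delta A}2\cdot\frac p2\ge\frac{\delta n}6 .$$
Let $w'$ be obtained from $w$ by halving the weights on $J$. Then $g(T)\le2^r\prod_{\ell\in T}w'_\ell$. Applying (4) to $w'$, we get
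$$\Gamma(\pi,g)\le2^re^{(3\varepsilon-\delta/12)n}\le e^{-9\varepsilon n}.$$
So the candidates outside the balls contribute at most $e^{-8\varepsilon n}$.

*Candidates inside a ball.* Suppose that a ball contains a candidate $y$. Choose a typical extension $x$ of $\sigma$ that satisfies $T(y)$, so that $y$ is a model of $F_x$. Let $y'$ be any candidate in this ball, and let $f$ be the number of literals of $T(y')$ that $\sigma$ leaves unassigned. We have $f\ge r$. We also have $f\ge v_x(y')$, because $\sigma$ falsifies no literal of $T(y')$. Therefore
$$g(T(y'))=2^{-f}\le2^{-r/2}\,2^{-v_x(y')/2}.$$
By (T2), the ball contributes at most $2^{-r/2}e^{3\varepsilon n}\le e^{-8\varepsilon n}$. There are $O(1)$ balls, so the lemma follows. ∎

**Theorem 4.1.** *Let $d$ be large, let $t\ge1$ be fixed, and assume (3). W.h.p., every regular proof of a formula from $t$-$Q^{ctd}(k,A,n)$ has size at least $2^{(1-2\delta)A-2}$.*

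*Proof.* Assume the conclusions of Lemmas 2.1, 4.1 and 4.2 for all components, and fix a regular proof. A uniformly random $x$ determines a path from the root: at each node, query the pivot and move to the premise that $x$ satisfies. Let $\sigma_s$ consist of the first $s$ answers, with no further change after a leaf is reached. Given these answers, $x$ is a uniform extension of $\sigma_s$.

A step can add only the pivot literal to the current term. Consequently, the term at step $s$ is a subset of $\sigma_s$. By regularity, a variable that has been queried and is missing from this term is also missing from all later terms.

For each component, the fraction of extensions of $\sigma_s$ that are not typical is a nonnegative martingale with initial value $o(1)$. By the maximal inequality, with probability $1-o(1)$ the assignment $x$ is typical and every $\sigma_s$ is good, for all components.

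Let $s^*=\lfloor(1-\delta)A\rfloor$. For $s\le s^*$, let $U_s$ be the set of variables unassigned by $\sigma_s$, so that $|U_s|\ge\delta A$. Let $W$ be the set of variables assigned by $\sigma_{s^*}$ but missing from the term at step $s^*$. We apply Lemma 4.2, conditionally on the answers so far, to each pair $(\sigma_s,U_s)$. We also apply it to $(\sigma_{s^*},W)$ when $|W|\ge\delta A$. These are $O(n)$ applications. So with probability $1-o(1)$, the assignment $x$ is typical and satisfies $T_j(y)$ for no candidate $y$ of any of these pairs, in any component $j$.

Consider such an $x$, and let $T_j(y)$ be the leaf it reaches. The number of literals of $T_j(y)$ on $U_s$ starts at $n/10$ or more and drops by at most one per step. It cannot equal $r$ for any $s\le s^*$, since $y$ would then be a candidate for $(\sigma_s,U_s)$. Hence it exceeds $r$ at step $s^*$. In particular, the path has not yet reached its leaf, and $\sigma_{s^*}$ assigns exactly $s^*$ variables.

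The leaf has no literal on $W$. If $|W|\ge\delta A$, then $y$ would be a candidate for $(\sigma_{s^*},W)$. Thus $|W|<\delta A$, and the term at step $s^*$ has width at least $(1-2\delta)A-1$.

We have shown that at least half of all assignments satisfy a term of the proof with at least this width. Each such term is satisfied by at most a $2^{1-(1-2\delta)A}$ fraction of the assignments, and the bound follows. ∎

### 4.2 Unrestricted proofs

Without regularity, a forgotten variable can be queried again. We deal with this by first fixing most of the universal variables. The remaining initial terms then fall into clusters, and each cluster can be replaced by a single term.

Put $\gamma=10^{-4}/d$, so that $\varepsilon\le\gamma/100$. Fix a set $R\subseteq X$ of $\lfloor\gamma A\rfloor$ variables, and set all other universal variables to false. For one component, let $G$ be the conjunction of the tails whose guards become false. Let $T^R(y)$ be the part of $T(y)$ on $R$. Note that
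$$p|G|\ge(\ln2-0.71\gamma)n\ge0.69n,\qquad 0.69\gamma n\le p|R|\le\gamma n.$$
In particular, the expected number of models of $G$ is at most $e^{0.71\gamma n}$. The tails with guards on $R$ are independent of $G$.

**Lemma 4.3.** *W.h.p., being at distance at most $n/50$ is an equivalence relation on the models of $G$. Call its classes* clusters, *and define the* core *of a cluster as the intersection of the sets $T^R(y)$ over its members. W.h.p., for every model $y$ the set $T^R(y)$ has more than $\gamma n/10$ literals, and at most $\gamma n/20$ of them are outside the core of the cluster of $y$.*

*Proof.* Put $\beta_0=d^{-3/2}$. For large $d$ we have $h(2\beta_0)\le\gamma$.

The expected number of pairs of models at distance $\beta n$ is at most
$$\exp\Bigl(n\bigl[\gamma+h(\beta)-0.69(1-(1-\beta)^d)\bigr]\Bigr).$$
For $\beta_0\le\beta\le1/50$ we have $1-(1-\beta)^d\ge0.6/\sqrt d$, so by (1) this is exponentially small. Hence w.h.p. any two models at distance at most $n/50$ are at distance less than $\beta_0n$. This proves transitivity.

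Call $V\subseteq Y$ *loose* for a model $y$ if there is no tail of $G$ that has exactly one position in $V$ and whose only true literal under $y$ is in that position. The set on which another model differs from $y$ is loose, and a union of loose sets is loose. If $|V|=\beta n$, a random tail is of the forbidden kind with probability $p\,d\beta(1-\beta)^{d-1}$. For $\beta_0\le\beta\le2\beta_0$, the expected number of pairs consisting of a model and a loose set of size $\beta n$ is therefore at most
$$\exp\bigl(n[2\gamma-1/(2\sqrt d)]\bigr).$$
W.h.p. there are no such pairs.

Let $V(y)$ be the union of the sets on which members of the cluster of $y$ differ from $y$. Each of these sets has size less than $\beta_0n$. Adding them one at a time, we cannot jump over the excluded range of sizes. So $|V(y)|<\beta_0n$.

A literal of $T^R(y)$ belongs to the core unless its tail has a variable in $V(y)$. For fixed $y$ and fixed $V$ with $|V|<\beta_0n$, the number of literals of $T^R(y)$ whose tails meet $V$ is binomial with mean at most $2p|R|d\beta_0\le2\gamma n/\sqrt d$. It exceeds $\gamma n/20$ with probability at most
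$$(40e/\sqrt d)^{\gamma n/20}\le e^{-3\gamma n}.$$
This event is independent of $G$, and the expected number of pairs $(y,V)$ with $y$ a model is at most $e^{2\gamma n}$. This proves the bound on the literals outside the core.

Finally, by (2), the expected number of models with $|T^R(y)|\le\gamma n/10$ is at most $e^{0.71\gamma n}\,10^{\gamma n/10}e^{-1.24\gamma n}=o(1)$. ∎

**Lemma 4.4.** *There is a constant $b\ge1$, independent of $n$, such that w.h.p. the following holds. For every $J\subseteq R$ with $|J|\ge0.99|R|$, at most $b$ cores, counted over all components, have at most $\gamma n/20$ literals on $J$.*

*Proof.* It suffices to treat one component. Let $g_J(T)=1$ if $T$ contains no guard of a tail of $G$ and has at most $\gamma n/10$ literals on $J$. Otherwise let $g_J(T)=0$. By Lemma 3.1(a) and (2), every diffuse $\pi$ satisfies
$$\Gamma(\pi,g_J)\le e^{(0.73\gamma-q/2)n}\,\min\Bigl\{1,\ 10^{\gamma n/10}\exp\Bigl(-0.9\sum_{\ell\text{ on }J}\pi(C_\ell)\Bigr)\Bigr\}.$$
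If $q>2\gamma$, this is at most $e^{-\gamma n/5}$.

If $q\le2\gamma$, then $(1+q)^d-1+\varepsilon\le0.02^2$. Lemma 3.1(b) and the Cauchy–Schwarz inequality give
$$\sum_{\ell\text{ on }J}\pi(C_\ell)\ge p\,(2|J|-0.04|R|)\ge1.33\gamma n.$$
So again $\Gamma(\pi,g_J)\le e^{-\gamma n/5}$.

Since $e^{\varepsilon n-\gamma n/5}<1$, Lemma 3.2 shows that all $y$ with $g_J(T(y))=1$ lie in $O(1)$ balls of radius $n/100$. Each ball meets at most one cluster. By Lemma 4.3, if a core has at most $\gamma n/20$ literals on $J$, then $g_J(T(y))=1$ for every member $y$ of its cluster. ∎

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $d$ be large, let $t\ge1$ be fixed, and assume (3). W.h.p., every proof of a formula from $t$-$Q^{ctd}(k,A,n)$ has size at least $2^{cA/k}$.*

*Proof.* Restricting a proof by our assignment to $X\setminus R$ gives a derivation, no larger, of the empty term from terms $T^R(y)$. Here $y$ ranges over the models of $G$ in the various components. By Lemma 2.1, these terms have width at most $4n\le|R|/200$. By Theorem 2.1, it suffices to show that every such derivation contains a term of width greater than $|R|/100$.

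Suppose that one does not. For a term $S$, let $\mu(S)$ be the least number of cores whose disjunction is implied by $S$. The leaves have $\mu=1$. We show by induction that $\mu\le b$ at every node.

If both premises of $S$ have $\mu\le b$, then $\mu(S)\le2b$. Take a smallest family of cores for $S$, restrict it by $S$, and apply Theorem 2.2. Each core in the family then has fewer than $2b$ literals on the set $J$ of variables of $R$ that do not occur in $S$. Since $|J|\ge0.99|R|$ and $2b\le\gamma n/20$ for large $n$, Lemma 4.4 gives $\mu(S)\le b$.

Thus $\mu(\emptyset)\le b$. By Theorem 2.2, some core has fewer than $b$ literals. But by Lemma 4.3, every core has more than $\gamma n/20$ literals, a contradiction. ∎

Theorems 4.1 and 4.2 say nothing about false formulas. Combining them with Theorem 3.1, we obtain true formulas to which they apply.

**Corollary 4.1.** *Let $k=d+1$ be large and let $t\ge t_0$ be fixed. Put $A=\lfloor(1-2^{-d/10})M\rfloor$ and $N=A+n$. W.h.p., a formula from $t$-$Q^{ctd}(k,A,n)$ is true, and the size $L$ of its smallest regular proof satisfies*
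$$(1-3\cdot2^{-d/200})N\le\log_2L\le(1-2^{-d})N+1 .$$
*Moreover, all its proofs have size at least $2^{cN/(2k)}$.*

*Proof.* The formula is true by Theorem 3.1. Condition (3) holds with $\delta=2^{-d/200}$, and $2^{-d}N\le n\le2^{1-d}N$. The bounds follow from Theorems 4.1 and 4.2 and from $L<2^{A+1}$. ∎

## 5 Comparison with the Chen–Interian model

As in [4], we compare formulas with the same number of existential variables. In a single Chen–Interian component, many guards repeat a literal or belong to a variable that occurs with only one sign. This limits the search space.

**Theorem 5.1.** *Let $d$ be large, and let $A$ and $m$ be arbitrary functions of $n$. W.h.p., a formula from $1$-$Q(1,d;A,n;m)$ is false or has a regular, tree-like proof of size at most $2^{0.41M}$.*

*Proof.* Some assignment $x$, depending only on the guards, falsifies at least half of them. If $m\ge2M$, then $F_x$ is w.h.p. unsatisfiable. So assume that $m<2M$.

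Let $P$ be the number of universal variables that occur with both signs. Set every other universal variable so that its guards are false. The initial terms consistent with this assignment use only the $P$ remaining variables. So a true formula has a regular, tree-like proof of size less than $2^{P+1}$.

If $A\le0.4M$, we are done. Otherwise put $z=-m\ln(1-\frac1{2A})=(1+o(1))\frac m{2A}$. A given variable occurs with both signs with probability
$$1-2\bigl(1-\tfrac1{2A}\bigr)^m+\bigl(1-\tfrac1A\bigr)^m\le(1-e^{-z})^2\le0.408\,z .$$
Here we used that $(1-e^{-z})^2/z$ has maximum $0.4072\ldots$, attained where $e^z=1+2z$. Thus $\mathbb EP\le(0.408+o(1))M$. Changing one guard changes $P$ by at most one. By the bounded differences inequality, w.h.p. $P+1\le0.41M$. ∎

With many components the situation changes. All components of a controlled formula use the same universal variables, and there are fewer than $M$ of them when the formula is true. Chen–Interian components can spread over a set of variables that grows with $t$.

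**Theorem 5.2.** *For every large $d$ there are $t_1$ and $c_1>0$ with the following property. Let $t\ge t_1$ be fixed, $m=\lfloor1.9M\rfloor$ and $A=\lfloor atn\rfloor$, with $a$ as in Theorem 3.1. W.h.p., a formula from $t$-$Q(1,d;A,n;m)$ is true, and all its proofs have size at least $2^{c_1tn}$.*

*Proof.* The formula is true w.h.p. by Theorem 3.1. We count guards with multiplicity.

For two components, possibly equal, count the pairs of distinct guard occurrences, one from each, that have the same variable. This count is a sum of pairwise independent indicators with mean at most $m^2/A=\Theta(n)$. By Chebyshev's inequality, w.h.p. all these counts are at most $2m^2/A$.

Put $s=\lfloor An/(40m^2)\rfloor$. Let $I$ be a set of at most $s$ components. Call a guard of a member of $I$ *private* if its variable occurs in no other guard of a member of $I$. Each member has at most $2sm^2/A\le n/20$ guards that are not private.

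Say that $x$ *blocks* a component if it makes fewer than $n/10$ of its guards true. For a term $S$, let $\mu(S)$ be the least size of a set $I$ of components such that no assignment satisfying $S$ blocks all members of $I$. Always $\mu\ge1$, and by Lemma 2.1 initial terms have $\mu=1$. The value of $\mu$ at a node is at most the sum of its values at the premises.

Suppose that $\mu(S)\le s$. Take a smallest set $I$ for $S$ and a member $F$ of $I$. Some $x$ satisfies $S$ and blocks $I\setminus\{F\}$. Change $x$ so that all private guards of $F$ whose variables do not occur in $S$ become false. The new assignment still satisfies $S$ and blocks $I\setminus\{F\}$, so it does not block $F$. Hence $S$ contains the variables of at least $n/20$ private guards of $F$. Summing over $F\in I$ gives $|S|\ge\mu(S)n/20$.

In particular, $\mu(\emptyset)>s$. So every proof contains a term with $s/2<\mu\le s$, and this term has width at least $sn/40$. For large $t$ we have $s\ge c't$ with $c'=c'(d)>0$. The initial terms have width at most $4n$, and there are at most $atn$ variables. Theorem 2.1 now gives the bound. ∎

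The following comparison is immediate from these two theorems, Corollary 4.1, and the fact that controlled formulas with $A\ge M$ are w.h.p. false.

**Corollary 5.1.** *Let $k$ be large, and let $t$ be fixed and sufficiently large in terms of $k$. For formulas with $n$ existential variables, each of the following holds w.h.p.*

1. *For any $A$ and $m$, a single-component Chen–Interian formula is false or has a regular proof of size at most $2^{0.41M}$.*
2. *For any $A$, a $t$-component controlled formula is false or has a regular proof of size at most $2^{M+1}$. For a suitable $A$, it is true and needs regular proofs of size at least $2^{0.99M}$.*
3. *For suitable $A$ and $m$, a $t$-component Chen–Interian formula is true and needs unrestricted proofs of size at least $2^{c_1tn}\ge2^{2M}$.*

The formulas in item 3 have the same number of components as the hard formulas in item 2, and they have fewer clauses.

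## 6 Conclusions

We have shown that, for long clauses and sufficiently many components, the controlled model reaches essentially the greatest hardness its shape permits for regular term resolution. The saving over exhaustive search is an exponentially small fraction of the exponent. This hardness comes from the search over universal variables, since it persists when every existential witness is supplied for free. Further components cannot raise the exponent above $M$. To go beyond $M$, one can let the components use different universal variables, as the Chen–Interian model does.

The results have three limitations. First, the required clause length is very large, so they make no claim about the value $k=4$ used in the experiments of [4].

Second, Theorems 4.1 and 4.2 hold for every fixed $t$, but we proved that formulas in the range (3) are true only for $t\ge t_0$ and $A\le(1-2^{-d/10})M$. Corollary 4.1 itself fails for $t=1$, because the two-choice strategy of Dani, Díaz, Hayes and Moore [12] falsifies the formula at that density. We have therefore not separated the two single-component models.

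Third, the bound for unrestricted proofs loses a factor of order $k$ in the exponent, so the separation between items 1 and 2 of Corollary 5.1 is proved only for regular proofs. It remains open whether unrestricted proofs of controlled formulas also need size $2^{(1-\varepsilon_k)N}$ with $\varepsilon_k\to0$.
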